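# The error distribution and the limits of optimal variable selection

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how the error distribution governs asymptotically efficient selection among least squares fits. The errors are i.i.d. with finite variance, and every model has an intercept. For nested models, under a mild design condition and four error moments, a rule that is consistent for every parametric and efficient for every nonparametric regression function exists if and only if the errors have infinite Fisher information. One criterion, which does not use the error distribution, works in all such cases. For non-nested classes satisfying a spread condition, we find for each error distribution the worst-case complexity at which efficiency breaks down, at vanishing risk levels of larger order than $\sqrt{\log n/n}$. A second criterion, which is not computationally practical, reaches this limit without knowing the distribution. For $p\ge n$ Gaussian regressors and a discontinuous error density of bounded variation, it matches the risk of the best subset of dimension at most $d$ with ratio tending to one, for every regression function, if $d\log^2p=o(n)$. This condition is also necessary for independent regressors with $p\ge n^2$ and $\log p=o(n)$.

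**Keywords:** Asymptotic efficiency, Consistency, Fisher information, Hellinger modulus, Subset selection

## 1. Introduction

Suppose that we observe $y=f+e\in\mathbb R^n$. The errors are i.i.d. from a fixed distribution $F$ with mean zero and variance $0<\sigma^2<\infty$. Each $\alpha$ in a finite class $\mathcal A_n$ indexes a linear model $V_\alpha\subset\mathbb R^n$ that contains the constant vector $\mathbf 1$ and has dimension $d(\alpha)$ and projection matrix $P_\alpha$. With $\|u\|_n^2=n^{-1}\sum_iu_i^2$, its approximation error, loss and risk are
$$
\Delta_n(\alpha)=\|f-P_\alpha f\|_n^2,\qquad \mathcal L_n(\alpha)=\|f-P_\alpha y\|_n^2,\qquad \mathcal R_n(\alpha)=\Delta_n(\alpha)+\frac{\sigma^2d(\alpha)}n .
$$
Let $\mathcal L_n^*$ and $\mathcal R_n^*$ be the minima over $\mathcal A_n$. A rule $\hat\alpha$ is *loss efficient* if $\mathcal L_n(\hat\alpha)/\mathcal L_n^*\to_p1$, and *risk efficient* if $\mathcal R_n(\hat\alpha)/\mathcal R_n^*\to_p1$. Here $\mathcal R_n(\hat\alpha)$ is the function $\mathcal R_n$ evaluated at the selected model.

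The classical criteria form two groups (Shao, 1997). BIC and its relatives are consistent when some candidate is correct. AIC, $C_p$ and their relatives are efficient when none is (Shibata, 1981; Li, 1987). Several methods have both properties under further conditions on $f$ (Ing, 2007; Yang, 2007; Liu and Yang, 2011).

Our starting point is the Bridge criterion of Ding, Tarokh and Yang, in a paper cited below as DTY. Its tuning sequence must diverge, but more slowly than the optimal dimension, so each choice of that sequence leaves some regression functions uncovered. DTY work with general i.i.d. errors, and they raise two questions. Can the two groups be reconciled in all situations? Can such optimality survive when there are more variables than observations?

The known evidence is negative. Consistency conflicts with minimax rate optimality (Yang, 2005; Leeb and Pötscher, 2008). With Gaussian errors, a search through the subsets of $p$ variables inflates the ideal risk by a factor of order $\log p$ (Foster and George, 1994), and averaging the models does not remove this factor (Peng, 2025). High dimensional theory therefore aims at rates that include it (Ing, 2020). These negative results concern Gaussian or similarly regular errors.

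The purpose of this work is to answer the two questions as functions of $F$.

- For nested models, reconciliation in all situations is possible exactly when the Fisher information is infinite (Theorem 1).
- For non-nested classes, the complexity that can be handled is given by a Hellinger modulus of $F$. Over the stated range of risks, ignorance of $F$ costs nothing (Theorem 2).
- For errors such as the uniform or the centered exponential, the factor $\log p$ disappears, up to a sharp limit on the subset size (Theorem 3).

Irregular errors are known to allow fast estimation in a correct model. The difficulty here is that all models may be wrong. The approximation error is then comparable to the risks being compared, it need not be estimable, and it blurs the very irregularity that carries the information. Bounds that contain a constant multiple of the approximation error, such as those for $\rho$-estimators (Baraud et al., 2017), do not give a ratio of one.

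Several of our tools are borrowed. The first criterion uses adaptive one-step estimation (Stone, 1975; Bickel, 1982), with a score estimate of the type proposed by Cox (1985). The modulus is of the kind introduced by Donoho and Liu (1991), and is related to the smoothed Fisher information of Gupta et al. (2022). The second criterion draws on minimum Hellinger distance estimation (Beran, 1978), the cross-relation identity of blind deconvolution (Xu et al., 1995), and selection by pairwise tests (Birgé, 2006). Compton and Valiant (2025) use interval counts to adapt to the error distribution in location estimation.

Section 2 defines the criteria. Section 3 gives their asymptotic performance and the matching impossibility results. Section 4 treats high dimension, and Section 5 concludes. All proofs follow the references.

## 2. Two new variable selection criteria

Let $d_n=\max_\alpha d(\alpha)$ and $\hat\sigma^2=\min_\alpha\|y-P_\alpha y\|_n^2$.

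### 2.1. The score criterion

Let $x_1=\mathbf 1,x_2,\dots,x_n$ be orthonormal for $\|\cdot\|_n$, with entries $x_{ij}$. Model $k\le d_n$ is the span of $x_1,\dots,x_k$. Put
$$
Z_j=n^{-1/2}\sum_ix_{ij}y_i,\qquad D=\min\{d_n,\lceil\log n\rceil\},\qquad \hat e=y-P_Dy .
$$
Fix smooth compactly supported functions $\psi_1,\psi_2,\dots$ whose span is dense in $C_c^1(\mathbb R)$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. Scale them so that they and their first two derivatives are bounded by one. With $\Psi=(\psi_1,\dots,\psi_D)^{\mathrm T}$, define
$$
\hat b=\frac1n\sum_i\Psi'(\hat e_i),\qquad \hat\Gamma=\frac1n\sum_i\Psi(\hat e_i)\Psi(\hat e_i)^{\mathrm T}+\frac{\mathrm{Id}}D,\qquad \hat\psi=\frac{\hat b^{\mathrm T}\hat\Gamma^{-1}\Psi}{\hat b^{\mathrm T}\hat\Gamma^{-1}\hat b},
$$
where $\hat\psi=0$ if $\hat b=0$. Let $\hat c_j=n^{-1/2}\sum_ix_{ij}\hat\psi(\hat e_i)$, and let $\hat v$ be the sample variance of the $\hat\psi(\hat e_i)$. Truncate both to $[-D,D]$. The *score criterion* selects
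$$
\hat k=\arg\min_{1\le k\le d_n}\Big\{\hat\sigma^2k-\sum_{j=2}^kT_j\Big\},\qquad
T_j=\begin{cases}(Z_j+\hat c_j)^2-\hat v,& j\le D,\\ Z_j^2-\hat\sigma^2,& j>D.\end{cases}\tag{1}
$$

Using the second line for all $j$ would give $C_p$. The first line estimates the leading coefficients more accurately than least squares does. Overfitting is thus controlled by reducing the noise in the criterion, with no increase of the penalty.

### 2.2. The swap criterion

For a general class, define the complexity of a model by
$$
\ell(\alpha)=\log\operatorname{card}\{\gamma\in\mathcal A_n:d(\gamma)=d(\alpha)\}+d(\alpha)\log(3n).
$$
For distributions on the line, let $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ and
$$
h_m^2(P,P')=\sup\sum_l\big\{\sqrt{P(J_l)}-\sqrt{P'(J_l)}\big\}^2 ,
$$
where the supremum is over partitions of $\mathbb R$ into at most $m$ intervals $J_l$. Write $[z]_A$ for the empirical distribution of $(z_i)_{i\in A}$, and $[z]$ when $A=\{1,\dots,n\}$.

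Fix two models $\alpha,\gamma$ and put
$$
V=V_\alpha+V_\gamma,\qquad W_{\alpha\gamma}=V\cap\mathbf 1^\perp,\qquad t_m=10\Big\{\frac{\ell(\alpha)+\ell(\gamma)+m\log(3n)}n\Big\}^{1/2}.
$$
A *cut* is a set $A=\{i:u_i>0\}$ with $u\in V$ and $\operatorname{card}(A)\ge n/2$. Call $(\mu,g)\in W_{\alpha\gamma}\times V^\perp$ *feasible* if
$$
h_m\big([y-\mu]_A*[g],\ [y-\mu]*[g]_A\big)\le2t_m\quad\text{for all cuts }A\text{ and all }m\ge1.\tag{2}
$$
Let $(\tilde\mu_{\alpha\gamma},\tilde g)$ be a feasible pair whose $\|g\|_n$ is within $1/n$ of the infimum. If no pair is feasible, set $\tilde\mu_{\alpha\gamma}=0$. The *swap criterion* selects
$$
\hat\alpha=\arg\min_\alpha\max_\gamma\{Q(\alpha;\tilde\mu_{\alpha\gamma})-Q(\gamma;\tilde\mu_{\alpha\gamma})\},\tag{3}
$$
where $Q(\alpha;u)=\|u-P_\alpha u\|_n^2+\hat\sigma^2d(\alpha)/n$. Its *loss version* uses $Q(\alpha;u)=\|u-P_\alpha y\|_n^2$.

The construction rests on two observations.

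1) If the residuals are $z=g+e$, then $z_i+g_j$ and $z_j+g_i$ have the same distribution, whatever $F$ is. Condition (2) tests this symmetry.

2) The trial vector $g$ enters only through its distribution on cuts. It is never subtracted from individual residuals, so it cannot be used to erase the few observations that lie near an irregularity of $F$.

## 3. Asymptotic performance of the criteria

### 3.1. Regression models and goals

The Fisher information of $F$ is
$$
I(F)=\sup_{\psi\in C_c^1}\{2E\psi'(e_1)-E\psi(e_1)^2\}\in(0,\infty].
$$
It is finite exactly when $F$ has an absolutely continuous density $q$ with $\int q'^2/q<\infty$, and it then equals that integral (Huber, 1981, Chapter 4). We say that $F$ *has a jump* if it has a density of bounded variation with a jump discontinuity. Uniform, centered exponential and truncated normal errors are examples. These, and all discrete distributions, have $I(F)=\infty$.

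We use one of two design conditions.

**(N)** The class is nested as in Section 2.1, with $d_n\to\infty$ and $d_n=o(n)$. The entries of $x_j$, $j\le\lceil\log n\rceil$, are bounded by a fixed power of $\log n$.

**(S)** The classes are *spread*: for each $\eta>0$ there is $B<\infty$ such that, for all large $n$ and all $\alpha,\gamma$, every $u\in W_{\alpha\gamma}$ with $\|u\|_n=1$ is within $\|\cdot\|_n$-distance $\eta$ of $[-B,B]^n$.

Under (N), a fixed regression function is a sequence $\beta\in\ell_2$, with $f=\sum_{j\le n}\beta_jx_j$. It is *parametric* if $\beta$ has finite support, and *nonparametric* otherwise. A rule is *consistent* at a parametric $\beta$ if it selects the smallest correct model with probability tending to one. A statement made for every sequence $f=f_n\in\mathbb R^n$ is equivalent to one that is uniform in $f$.

**Remark 1 (Interpretation of the conditions).** Orthonormality in (N) is no restriction on nested models, and the cosine basis satisfies the bound. Condition (S) prevents two models from differing mainly on a vanishing fraction of the observations. Lemma 6 verifies it for Gaussian designs with any nonsingular covariance. The common intercept is there because a constant shift of $f$ cannot be read off from an irregularity of $F$ whose position is unknown.

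### 3.2. Can the two groups be reconciled in all situations?

**Theorem 1.** *Assume (N) and $E(e_1^4)<\infty$.*

*(i) The score criterion is loss and risk efficient at every nonparametric $\beta$.*

*(ii) If $I(F)=\infty$, it is risk efficient for every sequence $f_n$. It is also consistent and loss efficient at every parametric $\beta$.*

*(iii) Let $I(F)<\infty$. Take any rule, possibly using $F$, that is consistent at every parametric $\beta$. There is a dense $G_\delta$ subset of $\ell_2$, consisting of nonparametric $\beta$, at each point of which its loss and risk ratios tend to infinity in probability along a subsequence.*

The score criterion is therefore always efficient in the nonparametric case. It is also consistent whenever any rule can have both properties.

### 3.3. Information at a finite resolution

Large classes call for a quantitative version of $I(F)$. For a distribution $G$, let $\bar G$ be its mean and $\|G\|$ the square root of its second moment. Call $(G,G')$ an *$(\epsilon,r)$-pair* if
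$$
|\bar G-\bar G'|\ge\epsilon s,\qquad\text{where } s=\max\{r,\|G\|,\|G'\|\}.
$$
We call $s$ the scale of the pair. Define
$$
\omega(\epsilon,r)=\inf\{h^2(F*G,F*G'):(G,G')\text{ is an }(\epsilon,r)\text{-pair}\},
$$
and define $\omega_m\le\omega$ in the same way with $h_m$. The modulus measures how visible a shift remains after an unknown blur of comparable size.

**Proposition 1.** *Fix $0<\epsilon\le1/2$ and let $r\to0$.*

*(i) For every $F$, $4\omega(\epsilon,r)/(\epsilon r)^2\to I(F)$.*

*(ii) If $F$ has a jump, then $\omega_3(\epsilon,r)$ and $\omega(\epsilon,r)$ are both of exact order $r$.*

### 3.4. Adaptive optimality of the swap criterion

Say that a rule is *efficient above $r_n^2$* if
$$
\mathcal R_n(\hat\alpha)-\mathcal R_n^*=o_p(\mathcal R_n^*+r_n^2)\quad\text{for every sequence }f_n.\tag{4}
$$

**Theorem 2.** *Let $F$ be any error distribution with finite variance. Suppose that $4\log(3n)\le\ell_n=o(n)$, $r_n\to0$ and $nr_n^4/\log n\to\infty$. The following are equivalent.*

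*(a) $\ell_n=o\{n\,\omega(\epsilon,r_n)\}$ for every $0<\epsilon\le1/2$.*

*(b) On every spread sequence of classes with $\max_\alpha\ell(\alpha)\le\ell_n$, the swap criterion is efficient above $r_n^2$.*

*(c) On every such sequence, some rule, possibly using $F$, is efficient above $r_n^2$.*

*Under (a), the loss version satisfies (4) with losses in place of risks. If $F$ has a jump, the condition $nr_n^4/\log n\to\infty$ can be replaced by $nr_n^2\ge1$.*

When $I(F)<\infty$, condition (a) reads $\ell_n=o(nr_n^2)$. This is the familiar demand that the complexity be negligible against $n$ times the risk. When $I(F)=\infty$, complexities of strictly larger order are allowed. With a jump the limit becomes $\ell_n=o(nr_n)$.

## 4. Use of the swap criterion in high dimension

Let $X$ be an $n\times p$ matrix, independent of $e$, with i.i.d. $N(0,\Sigma_n)$ rows and $\Sigma_n$ nonsingular. Let $\mathcal A_n$ consist of all models formed by the intercept and at most $d_n-1$ columns, where $2\le d_n\le n\le p$. The vector $f$ is arbitrary and may depend on $X$.

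**Theorem 3.** *(i) Suppose that $F$ has a jump. For almost every sequence of designs and every sequence $f_n$, the swap criterion is risk efficient if $d_n\log^2p=o(n)$, and its loss version is loss efficient if $d_n^2\log^2p=o(n)$.*

*(ii) Let $\Sigma_n=\mathrm{Id}$, $p\ge n^2$ and $\log p=o(n)$. Suppose either that $I(F)<\infty$, or that $F$ has a jump and $\limsup d_n\log^2p/n>0$. Then there is $c>0$ such that every rule, even one using $F$, satisfies*
$$
\limsup_{n\to\infty}E\Big[\sup_f\mathbb P\{\mathcal R_n(\hat\alpha)>(1+c)\mathcal R_n^*\mid X\}\Big]\ge\tfrac12 .
$$

Part (i) needs no sparsity of $f$, no lower bound on the nonzero coefficients, and no bound on the condition number of $\Sigma_n$. The data are not split, so the benchmark is the best subset for the complete design. DTY left efficiency with respect to the complete design open.

## 5. Conclusion

Whether consistency and efficiency can be combined for all regression functions depends on the errors. For nested models the deciding quantity is the Fisher information. For large spread classes it is the information that survives a blur of the size of the root risk.

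The results have several limits. They are asymptotic and rely on identically distributed errors. As in DTY, the benchmark is the best least squares fit, and we do not claim efficiency relative to the faster estimators that irregular errors permit. The swap criterion shows what is attainable, but we have no practical algorithm for it. Finally, for general $F$ we have not determined the adaptive limit at risks of order $\sqrt{\log n/n}$ or smaller.

## References

Baraud, Y., L. Birgé, and M. Sart (2017). A new method for estimation and model selection: $\rho$-estimation. *Invent. Math. 207*, 425–517.

Barron, A. R. (1986). Entropy and the central limit theorem. *Ann. Probab. 14*, 336–342.

Beran, R. (1978). An efficient and robust adaptive estimator of location. *Ann. Stat. 6*, 292–313.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Stat. 10*, 647–671.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist. 42*, 273–325.

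Compton, S. and G. Valiant (2025). Attainability of two-point testing rates for finite-sample location estimation. Preprint.

Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math. 37*, 271–288.

Ding, J., V. Tarokh, and Y. Yang. Optimal variable selection in regression models. Manuscript.

Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II. *Ann. Stat. 19*, 633–667.

Foster, D. P. and E. I. George (1994). The risk inflation criterion for multiple regression. *Ann. Stat. 22*, 1947–1975.

Gupta, S., J. C. H. Lee, E. Price, and P. Valiant (2022). Finite-sample maximum likelihood estimation of location. *Adv. Neural Inf. Process. Syst. 35*.

Hájek, J. and Z. Šidák (1967). *Theory of Rank Tests.* Academic Press.

Huber, P. J. (1981). *Robust Statistics.* Wiley.

Ing, C.-K. (2007). Accumulated prediction errors, information criteria and optimal forecasting for autoregressive time series. *Ann. Stat. 35*, 1238–1277.

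Ing, C.-K. (2020). Model selection for high-dimensional linear regression with dependent observations. *Ann. Stat. 48*, 1959–1980.

Leeb, H. and B. M. Pötscher (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics 142*, 201–211.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Stat. 15*, 958–975.

Liu, W. and Y. Yang (2011). Parametric or nonparametric? A parametricness index for model selection. *Ann. Stat. 39*, 2074–2102.

Peng, J. (2025). Mallows-type model averaging: non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Shao, J. (1997). An asymptotic theory for linear model selection. *Statist. Sinica 7*, 221–242.

Shibata, R. (1981). An optimal selection of regression variables. *Biometrika 68*, 45–54.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Stat. 3*, 267–284.

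Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Xu, G., H. Liu, L. Tong, and T. Kailath (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process. 43*, 2982–2993.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? *Biometrika 92*, 937–950.

Yang, Y. (2007). Prediction/estimation with simple linear models: is it really that simple? *Econometric Theory 23*, 1–36.

# Supporting material

## A. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle_n$ for the inner product of $\|\cdot\|_n$, and MI for mutual information. Constants $c,C$ may depend on $F$ and on fixed tolerances, but not on $n$ or $f$. The feasible set in (2) is semialgebraic, so $\tilde\mu_{\alpha\gamma}$ can be chosen measurably.

The function $h_m$ is a translation invariant pseudometric, and $h_m^2$ and $h^2$ are jointly convex. Hence
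$$
h_m(P*G,P'*G)\le h_m(P,P').\tag{5}
$$
We also use the following standard facts.

- **(F1)** Convolution does not increase Fisher information. A distribution with information $I$ is within Hellinger distance $|t|\sqrt I/2$ of its shift by $t$.
- **(F2)** If $I(F)<\infty$, $\|u_n\|$ is bounded and $\max_i|u_{ni}|\to0$, then the laws of $e+u_n$ are contiguous to those of $e$ (Hájek and Šidák, 1967, Chapter VI).
- **(F3)** If $Z$ has finite variance and finite information $I$, and $N\sim N(0,t)$ is independent of it, then $\mathrm{MI}(N;N+Z)\le tI/2$. This follows from de Bruijn's identity (Barron, 1986) and (F1).
- **(F4)** (Fano's inequality.) If each fixed decision succeeds with prior probability at most $\pi$, then a data-based decision succeeds with probability at most $(\mathrm{MI}+\log2)/\log(1/\pi)$.
- **(F5)** For $k=o(n)$ and fixed $\eta>0$, the singular values of an $n\times k$ standard Gaussian matrix lie in $(1\pm\eta)\sqrt n$ with probability at least $1-2e^{-cn}$ for large $n$ (Vershynin, 2018, Chapter 4).

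**Lemma 1.** *If $d_n+\log\operatorname{card}(\mathcal A_n)=o(n)$, then for every sequence $f_n$,*
$$
\max_\alpha\frac{|\hat\sigma^2-\sigma^2|\,d(\alpha)}{n\mathcal R_n(\alpha)}\to_p0 .
$$

*Proof.* Let $\alpha^*$ minimize the risk, and let $\Pi_\alpha$ project onto $V_\alpha+V_{\alpha^*}$. Split each $e_i$ into a bounded centered part and a remainder of arbitrarily small variance. Apply Hoeffding's inequality to the first part, on a $1/2$-net of at most $5^{2d_n}$ points in each unit sphere. Apply the law of large numbers to the second. This gives $\max_\alpha\|\Pi_\alpha e\|_n\to_p0$. Now
$$
\|e\|_n-\max_\alpha\|\Pi_\alpha e\|_n-\sqrt{\mathcal R_n^*}\le\hat\sigma\le\|e\|_n+\sqrt{\mathcal R_n^*}.
$$
So for each $\eta>0$ we have $|\hat\sigma^2-\sigma^2|\le\eta+C_\eta\mathcal R_n^*$ with probability tending to one. The maximum in the lemma is then at most $\eta/\sigma^2+C_\eta d_n/n$. ∎

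## B. Proof of Theorem 1

Put $\theta_j=\sqrt n\langle f,x_j\rangle_n$ and $\xi_j=Z_j-\theta_j$. Let
$$
R(k)=n\mathcal R_n(k)=\sum_{j>k}\theta_j^2+\sigma^2k
$$
have minimizer $k^*$, and let $I_k=(k\wedge k^*,k\vee k^*]$. Since $R(k)\ge R(k^*)$,
$$
R(k)\ge\sum_{j>k\wedge k^*}\theta_j^2,\qquad R(k)\ge\sigma^2(k\vee k^*).\tag{6}
$$

**Lemma 2.** *Let $\eta_1,\dots,\eta_n$ be i.i.d. with mean zero and variance $v$, with a law that may depend on $n$. Put $\zeta_j=n^{-1/2}\sum_ix_{ij}\eta_i$. For integers $0\le a\le a'$ let*
$$
w^2=\max\Big\{v^2,\ E\eta_1^4\,\max_i\frac1n\sum_{a<j\le a'}x_{ij}^2\Big\},\qquad N=\max\{a,R(k^*)/\sigma^2\},
$$
*and $U_k=\sum_{a<j\le k\wedge a'}(\zeta_j^2-v)$. Suppose that $w$ is bounded, and that $w\to0$ or $N\to\infty$. Then*
$$
\max_k\frac{|U_k|}{k\vee N}\to_p0,\qquad \max_k\frac1{R(k)}\Big|\sum_{j\in I_k\cap(a,a']}(2\theta_j\zeta_j+\zeta_j^2-v)\Big|\to_p0 .
$$

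*Proof.* The variance formula for quadratic forms gives $EU_k^2\le3w^2k$. Hence, for $\delta>0$,
$$
\sum_{l\ge1}\mathbb P\{|U_{l^2}|>\delta(l^2\vee N)\}\le Cw^2\delta^{-2}N^{-1/2}\to0 .
$$
For $l^2\le k\le(l+1)^2$ we have $U_{l^2}-3lv\le U_k\le U_{(l+1)^2}+3lv$. Also $lv/(l^2\vee N)\le wN^{-1/2}\to0$. This proves the first claim.

The sum in the second claim is empty unless $k\vee k^*>a$, and in that case $R(k)\ge\sigma^2(k\vee k^*\vee N)$. So the first claim controls its quadratic part. By (6), the fourth moment of $\sum\theta_j\zeta_j$ over the same range is at most $4w^2R(k)^2$. The probability that this sum exceeds $\delta R(k)$ in absolute value for some $k$ is therefore at most
$$
Cw^2\delta^{-4}\sum_k(k\vee N)^{-2}\le C'w^2\delta^{-4}/N\to0 .\qquad∎
$$

**Parts (i) and (ii).** Suppose that $I(F)=\infty$ or $R(k^*)\to\infty$. We show that
$$
\max_k\frac1{R(k)}\Big|\sum_{j\in I_k}(T_j-\theta_j^2)\Big|\to_p0 .\tag{7}
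$$
By (7) and Lemma 1, the criterion (1) at $k$ minus its value at $k^*$ equals $R(k)-R(k^*)+o_p\{R(k)\}$, uniformly in $k$. This gives risk efficiency.

The terms $j>D$ are covered by Lemma 1 and by Lemma 2 with $\eta=e$ and $a=D\to\infty$. For the terms $2\le j\le D$, let $\tau=\|f-P_Df\|^2$. By passing to subsequences it suffices to treat two cases.

*Case 1: $\tau>D^4$.* These terms occur only if $k\wedge k^*<D$, and then $R(k)>D^4$ by (6). Truncation gives $\sum_{j\le D}(\xi_j+\hat c_j)^2=O_p(D^3)$ and $D\hat v\le D^2$. By Cauchy–Schwarz and (6), their contribution to (7) is $O_p(D^{-1/2})$.

*Case 2: $\tau\le D^4$.* Write $O^*(a_n)$ for $O_p\{a_n(\log n)^C\}$, uniformly over indices up to $D$. Let
$$
b=E\Psi'(e_1),\qquad \Gamma=E\Psi(e_1)\Psi(e_1)^{\mathrm T}+\mathrm{Id}/D,
$$
$$
J=b^{\mathrm T}\Gamma^{-1}b=\max_u\{2u^{\mathrm T}b-E(u^{\mathrm T}\Psi(e_1))^2-\|u\|^2/D\}.
$$
Density of the span gives $J\to I(F)>0$. The nonrandom function $\psi=b^{\mathrm T}\Gamma^{-1}\Psi/J$ satisfies
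$$
E\psi'(e_1)=1,\qquad v:=\operatorname{var}\psi(e_1)\le1/J,\qquad \|\psi\|_\infty\le D^2/J .
$$

The vector $\hat e-e=(f-P_Df)-P_De$ has squared norm $O^*(1)$. Thus $\hat b-b$ and $\hat\Gamma-\Gamma$ are $O^*(n^{-1/2})$. Both inverse matrices have norm at most $D$. Hence the coefficient vector of $\hat\psi-\psi$ and the difference $\hat v-v$ are also $O^*(n^{-1/2})$.

Taylor's theorem and (N) give
$$
n^{-1/2}\sum_ix_{ij}\{\psi_l(\hat e_i)-\psi_l(e_i)\}=n^{-1/2}\sum_ix_{ij}\psi_l'(e_i)(\hat e_i-e_i)+O^*(n^{-1/2}).
$$
Replacing $\psi_l'(e_i)$ by its mean $b_l$ changes the right side by $O^*(n^{-1/2})$. To see this, apply Chebyshev's inequality to the part from the nonrandom vector $f-P_Df$. For the part from $P_De=n^{-1/2}\sum_{j'\le D}\xi_{j'}x_{j'}$, apply it to each average $n^{-1}\sum_ix_{ij}x_{ij'}\{\psi_l'(e_i)-b_l\}$.

After the replacement, the main term equals $-b_l\xi_j$. Since $\sum_ix_{ij}=0$ for $j\ge2$, we obtain
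$$
Z_j+\hat c_j=\theta_j+\zeta_j+O^*(n^{-1/2}),\qquad \zeta_j=n^{-1/2}\sum_ix_{ij}\{\psi(e_i)-E\psi(e_1)\}.
$$
Truncation is inactive with probability tending to one, because $v$ is bounded and $\max_{j\le D}|\zeta_j-\xi_j|=O_p(\sqrt D)$. By (6), the remainders contribute $o_p(1)$ to (7). Finally, Lemma 2 applies with $a=1$, $a'=D$ and $w\le1/J+o(1)$. This proves (7).

For nonparametric $\beta$ we have $R(k^*)\to\infty$, so the criterion is risk efficient. The first claim of Lemma 2, with $\eta=e$, $a=0$ and $a'=d_n$, gives $\max_k|\mathcal L_n(k)/\mathcal R_n(k)-1|\to_p0$. Loss efficiency follows.

For parametric $\beta$ with smallest correct model $k_0$, every other model eventually has risk ratio at least $1+1/k_0$. So risk efficiency implies consistency. Model $k_0$ also minimizes the loss with probability tending to one, which gives loss efficiency.

**Part (iii).** For positive integers $K$ and $n$, let
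$$
\mathcal U_{K,n}=\big\{\beta:\mathbb P_\beta\{\Delta_n(\hat k)>K\mathcal R_n^*\}>1-1/K\big\}.
$$
Since $F$ has a density, each $\mathbb P_\beta(\hat k=k)$ is continuous in $\beta$. So are $\Delta_n(k)$ and $\mathcal R_n^*$. Hence $\mathcal U_{K,n}$ is open.

Let $\beta$ be parametric with smallest correct model $k_0$. Form $\beta^{(n)}$ by setting coordinate $k_0+1$ equal to $t/\sqrt n$, where $t^2>K\sigma^2(k_0+1)$. By consistency and (F2), $\mathbb P_{\beta^{(n)}}(\hat k=k_0)\to1$. On that event $n\Delta_n(\hat k)=t^2>Kn\mathcal R_n^*$. Thus $\beta^{(n)}\in\mathcal U_{K,n}$ for large $n$, while $\beta^{(n)}\to\beta$.

Parametric points are dense in $\ell_2$. By Baire's theorem, $\bigcap_K\bigcup_{n\ge K}\mathcal U_{K,n}$ is a dense $G_\delta$. At each of its points, $\Delta_n(\hat k)/\mathcal R_n^*\to_p\infty$ along a subsequence. Consistency then shows that the point is nonparametric. Both loss and risk are at least $\Delta_n$, and $\mathcal L_n^*=O_p(\mathcal R_n^*)$ by Markov's inequality. The claim follows. ∎

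## C. Proof of Proposition 1

Take an $(\epsilon,r)$-pair with scale $s$, and put $P=F*G$ and $P'=F*G'$.

*Large scales.* Suppose that $s\ge s_0$ for a fixed $s_0>0$. Both second moments are then at most $C_0s^2$. Let $\kappa$ be the Kolmogorov distance between $P$ and $P'$. Integrating the difference of the distribution functions gives
$$
\epsilon s\le2T\kappa+2C_0s^2/T\qquad\text{for all }T>0 .
$$
Taking $T=4C_0s/\epsilon$ yields
$$
h_2(P,P')\ge\kappa/2\ge\epsilon^2/(32C_0).\tag{8}
$$

*Small scales.* For smooth compactly supported $\psi$, let $M(t)=E\psi(e_1+t)$. By Taylor's theorem,
$$
\Big|\int\psi\,d(P-P')\Big|\ge|M'(0)|\,\epsilon s-\|M''\|_\infty s^2 .\tag{9}
$$

(i) Point masses at $0$ and $\epsilon r$, together with (F1), give $4\omega\le(\epsilon r)^2I(F)$.

Conversely, take pairs with $r\to0$ and $2h(P,P')/(\epsilon r)\to\Theta<\infty$. By (8), their scales tend to zero. By Cauchy–Schwarz, the left side of (9) is at most $h(P,P')[2\{E\psi(e_1)^2\}^{1/2}+o(1)]$. As $s\ge r$, we get $|E\psi'(e_1)|\le\Theta\{E\psi(e_1)^2\}^{1/2}$ for every such $\psi$. Hence $I(F)\le\Theta^2$.

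(ii) Let the density $q$ have total variation $T_q$ and a jump of absolute size $j>0$ at $a$. Take $\psi(x)=\chi\{(x-a)/b\}$, where $\chi$ is smooth, unimodal and supported on $[-1,1]$, with $0\le\chi\le\chi(0)=1$. Integration by parts gives $\|M''\|_\infty\le C_1/b$, and $|M'(0)|=|\int\psi\,dq|\to j$ as $b\to0$.

Put $b=4C_1s/(j\epsilon)$. For $s$ below some $s_0$, the right side of (9) is at least $j\epsilon s/4$. The function $\psi$ is an average of indicators of intervals of length at most $2b$. One such interval $J$ therefore has $|P(J)-P'(J)|\ge j\epsilon s/4$, while both probabilities are at most $2b\|q\|_\infty$. So $h_3^2(P,P')\ge cs\ge cr$. Larger scales are covered by (8).

For the upper bound, let $q_b$ be the convolution of $q$ with the Laplace density of scale $b$. Then $|q_b'|\le q_b/b$, so
$$
I(q_b)\le b^{-1}\int|q_b'|\le T_q/b .\tag{10}
$$
The Laplace law of scale $r$ and its shift by $r$ form a $(1/2,r)$-pair. By (F1), $\omega(\epsilon,r)\le T_qr/4$. ∎

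## D. Technical lemmas for the proofs of Theorems 2 and 3

**Lemma 3.** *For every $F$, $f$ and $n\ge2$, there is an event $\mathcal E$ of probability at least $1-n^{-2}$ on which*
$$
h_m\big([y-\mu]_A,\ F*[f-\mu]_A\big)\le t_m
$$
*for all $\alpha,\gamma$, all $\mu\in W_{\alpha\gamma}$, all cuts $A$ and all $m$.*

*Proof.* We use Vapnik–Chervonenkis symmetrization. Fix $\alpha,\gamma,m$. Let $d=\dim V$ and $x=\ell(\alpha)+\ell(\gamma)\ge d\log(3n)$.

A configuration consists of $\mu$, $A$ and a partition $J_1,\dots,J_m$. Put $N_l=\operatorname{card}\{i\in A:y_i-\mu_i\in J_l\}$ and $\nu_l=EN_l$. Define $N_l'$ in the same way from an independent copy $y'$. With square roots taken coordinatewise,
$$
E\|\sqrt{N'}-\sqrt\nu\|^2\le\sum_{l:\,\nu_l>0}\operatorname{var}(N_l')/\nu_l\le m .
$$
Markov's inequality, applied conditionally on $y$, then gives
$$
\mathbb P\{\sup\|\sqrt N-\sqrt\nu\|>\tau+\sqrt{2m}\}\le2\,\mathbb P\{\sup\|\sqrt N-\sqrt{N'}\|>\tau\},\tag{11}
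$$
where the suprema are over configurations.

Condition on the unordered pairs $\{y_i,y_i'\}$. Any $k$ affine functions on $\mathbb R^d$ have at most $(2k+1)^d$ sign patterns. So there are at most $(3n)^d$ cuts, at most $(3n)^{2d}$ weak orderings of the $2n$ residuals, and at most $(3n)^m$ ways to divide an ordering into intervals. Thus at most $(3n)^{3d+m}$ configurations are distinct.

Fix one of them, and let $Y_l=(N_l-N_l')/\sqrt{N_l+N_l'}$, with $0/0=0$. Then $\|\sqrt N-\sqrt{N'}\|\le\|Y\|$. The denominators do not change when $y_i$ and $y_i'$ are exchanged. Hence $u^{\mathrm T}Y$ is a Rademacher sum whose squared coefficients add up to at most $2\|u\|^2$, and $Ee^{u^{\mathrm T}Y}\le e^{\|u\|^2}$. Averaging over $u\sim N(0,\mathrm{Id}/4)$ gives $Ee^{\|Y\|^2/8}\le2^{m/2}$.

Take $\tau^2=32x+16m\log(3n)$. Then (11) is at most $2e^{-x}\{\sqrt2/(3n)\}^m$, and these bounds sum over $m$ to at most $e^{-x}$. Also $(\tau+\sqrt{2m})/\sqrt{n/2}\le t_m$. Finally, $\sum_\alpha e^{-\ell(\alpha)}\le\sum_{d\ge1}(3n)^{-d}\le1/n$. Summing over $\alpha,\gamma$ completes the proof. ∎

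**Lemma 4.** *Fix $0<\eta<1/12$. Suppose that the bound in (S) holds with tolerance $\eta/8$ and constant $B\ge1$, and put $\epsilon=\eta/(20B)$. For either version of the criterion, write $Q_\alpha=Q(\alpha;f)$. Let $\rho\ge0$. Suppose that $\mathcal E$ occurs, and that for each $\alpha,\gamma$ there are $m$ and $r\ge1/n$ with*
$$
\omega_m(\epsilon,r)>16t_m^2,\qquad r^2\le Q_\alpha+Q_\gamma+\rho^2 .\tag{12}
$$
*Then*
$$
(1-6\eta)Q_{\hat\alpha}\le(1+18\eta)\min_\alpha Q_\alpha+12\eta\rho^2 .
$$

*Proof.* *Step 1: the truth is feasible.* Fix $\alpha,\gamma$ and write $f=c\mathbf 1+\mu_0+g_0$, with $\mu_0\in W_{\alpha\gamma}$ and $g_0\in V^\perp$. The full index set is a cut. By (5) and Lemma 3, the left side of (2) is within $2t_m$ of
$$
h_m\big(F*[f-\mu]_A*[g],\ F*[f-\mu]*[g]_A\big).\tag{13}
$$
At $(\mu_0,g_0)$ this is zero, because convolution is commutative. So $(\mu_0,g_0)$ is feasible, and $\|\tilde g\|_n\le\|g_0\|_n+1/n$. At $(\tilde\mu_{\alpha\gamma},\tilde g)$, expression (13) is at most $4t_m$ for every cut.

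*Step 2: the fit is accurate.* Put $v=\mu_0-\tilde\mu_{\alpha\gamma}$ and $a=\|v\|_n$. We claim that
$$
a\le\eta\max\{r,\|g_0\|_n\}.\tag{14}
$$
Suppose not. Then $r<a/\eta$, and both $\|v+g_0\|_n$ and $\|\tilde g\|_n$ are at most $2a/\eta$. The vector $w=v+g_0-\tilde g$ has mean zero and $\|w\|_n\le4a/\eta$. Since $g_0$ and $\tilde g$ lie in $V^\perp$, the unit vector $u=v/a$ satisfies $\langle u,w\rangle_n=a$.

Let $u^B$ be $u$ truncated to $[-B,B]$. By (S), $\langle u^B,w\rangle_n\ge a/2$. Since $u_i^B=-B+\int_{-B}^B1\{u_i>t\}\,dt$, there is $t$ with
$$
n^{-1}\sum_{i:\,u_i>t}w_i\ge a/(4B).
$$
As $\mathbf 1\in V$, either $\{i:u_i>t\}$ or its complement is a cut $A$. As $w$ has mean zero, its average over $A$ has absolute value at least $a/(4B)$.

That average is the difference between the means of
$$
G=[v+g_0]_A*[\tilde g]\qquad\text{and}\qquad G'=[v+g_0]*[\tilde g]_A .
$$
Moreover $\|G\|,\|G'\|\le(2\sqrt2+2)a/\eta\le5a/\eta$. So $(G,G')$ is an $(\epsilon,r)$-pair. By translation invariance, (13) at $(\tilde\mu_{\alpha\gamma},\tilde g)$ equals $h_m(F*G,F*G')$, which exceeds $4t_m$ by (12). This contradicts Step 1 and proves (14).

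*Step 3: the comparisons are accurate.* In both versions, $Q(\alpha;u)-Q(\gamma;u)$ depends on $u$ only through its projection on $W_{\alpha\gamma}$. The difference in (3) therefore equals $Q(\alpha;f-v)-Q(\gamma;f-v)$.

The function $\sqrt{Q(\alpha;\cdot)}$ is 1-Lipschitz for $\|\cdot\|_n$. Since $\|g_0\|_n^2\le Q_\alpha$, (12) and (14) give $a^2\le\eta^2(Q_\alpha+Q_\gamma+\rho^2)$. Hence the difference in (3) is within $6\eta(Q_\alpha+Q_\gamma+\rho^2)$ of $Q_\alpha-Q_\gamma$.

Let $\alpha^*$ minimize $Q_\alpha$. The maximum in (3) is at most $12\eta Q_{\alpha^*}+6\eta\rho^2$ at $\alpha^*$, and so also at $\hat\alpha$. Taking $\gamma=\alpha^*$ in the latter maximum gives the result. ∎

**Lemma 5.** *Fix $0<\epsilon\le1/2$ and let $m=\lceil2/r^2\rceil+4$. For all small $r$, $\omega_m(\epsilon,r)\ge\omega(\epsilon/2,r)/2$.*

*Proof.* Take an $(\epsilon,r)$-pair with scale $s$, and put $P=F*G$ and $P'=F*G'$. Let $U$ be the triangular law on $[-s,s]$. Then $(G*U,G'*U)$ is an $(\epsilon/2,r)$-pair, so $h^2(P*U,P'*U)\ge\omega(\epsilon/2,r)$.

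The density of $P*U$ is the average, over a uniform shift of the grid, of the histograms of $P$ with bin width $s$. By convexity, some shift satisfies
$$
\sum_{\text{bins }J}\big\{\sqrt{P(J)}-\sqrt{P'(J)}\big\}^2\ge\omega(\epsilon/2,r).
$$
At most $m-2$ bins meet $[-s/r^2,s/r^2]$, and they contribute at most $h_m^2(P,P')$. The other bins contribute at most their total mass under $P+P'$. That mass is at most
$$
2\,\mathbb P\{|e_1|>1/(2r)\}+8r^4=o(r^2),
$$
because the variance is finite. By Proposition 1(i), this is $o\{\omega(\epsilon/2,r)\}$. ∎

**Lemma 6.** *If $d_n\log p=o(n)$, the classes of Section 4 are almost surely spread.*

*Proof.* Fix $0<\eta\le1/4$, and choose $B$ with $E(|N|-B)_+^2\le\eta^2$ for a standard normal $N$. Any $k\le2d_n$ columns of $X$ span the range of an $n\times k$ standard Gaussian matrix $Z$. By (F5) and Gaussian concentration, the following hold with probability at least $1-e^{-cn}$ for large $n$.

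- For all unit $u\in\mathbb R^k$, $3/4\le\|Zu\|_n\le2$ and $|\langle Zu,\mathbf 1\rangle_n|\le\eta$.
- For all $u$ in an $\eta$-net of at most $(3/\eta)^k$ points, $Zu$ is within $2\eta$ of $[-B,B]^n$.

Every centered $Zu$ is then within $5\eta$ of that cube and has norm at least $1/2$. After normalization it is within $10\eta$ of $[-2B,2B]^n$. There are $e^{o(n)}$ sets of columns. The Borel–Cantelli lemma, applied for rational $\eta$, finishes the proof. ∎

## E. Proof of Theorem 2

*(a) implies (b).* Fix $\eta$ and take $\epsilon$ from Lemma 4. Put $r=\rho=r_n$ and take $m$ from Lemma 5. Then
$$
t_m^2\le C(\ell_n+r_n^{-2}\log n)/n .
$$
The first term is $o\{\omega(\epsilon/2,r_n)\}$ by (a). The second is $o(r_n^2)$, and hence also $o\{\omega(\epsilon/2,r_n)\}$ by Proposition 1(i). By Lemma 5, (12) holds for large $n$.

If $F$ has a jump, take $m=3$ instead. Proposition 1(ii) then gives (12) directly from (a), with no condition on $nr_n^4$.

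Since $\eta$ is arbitrary, Lemmas 3 and 4 give the claim for the loss version. For the risk version, Lemma 1 shows that $Q_\alpha=\{1+o_p(1)\}\mathcal R_n(\alpha)$ uniformly in $\alpha$, and (4) follows.

*(b) implies (c)* trivially.

*(c) implies (a).* Here we need only $nr_n^2\ge1$. Suppose that (a) fails for some $\epsilon$. Along a subsequence there are $(\epsilon,r_n)$-pairs $(G,G')$, with scales $s=s_n$, such that $nh^2(F*G,F*G')\le C\ell_n$, where $C\ge1$. Put
$$
\lambda=1/(8C),\qquad G_{+1}=G,\qquad G_{-1}=(1-\lambda)G+\lambda G'.
$$

Let $M=\lfloor e^{\ell_n/2}\rfloor$, and draw $u_1,\dots,u_M$ independently and uniformly from $\{-1,1\}^n$. Model $b$ is the span of $\mathbf 1$ and $u_b$, so its complexity is at most $\ell_n$. Draw $a$ uniformly from $\{1,\dots,M\}$. Then draw the $f_i$ independently from $G_{u_{ai}}$.

*The index cannot be recovered.* For a uniform binary input with output laws $P$ and $P'$,
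$$
\mathrm{MI}\le\frac12\int\frac{(dP-dP')^2}{dP+dP'}\le h^2(P,P').
$$
By convexity of $h^2$,
$$
\mathrm{MI}(a;y\mid u_1,\dots,u_M)\le\mathrm{MI}(u_a;y)\le\lambda C\ell_n=\ell_n/8 .
$$
By (F4), any rule finds $a$ with probability at most $1/4+o(1)$, even if it knows $F$ and the class.

*Missing it is costly.* Since $\log M=o(n)$ and $\|f\|_n=O_p(s)$, Hoeffding's inequality gives
$$
\max_b|\langle u_b,\mathbf 1\rangle_n|\to_p0,\qquad \max_{b\ne a}|\langle u_b,f\rangle_n|=o_p(s).
$$
Chebyshev's inequality gives $|\langle u_a,f\rangle_n|\ge\lambda\epsilon s/2-o_p(s)$. Hence, with probability tending to one,
$$
\min_{b\ne a}\mathcal R_n(b)-\mathcal R_n(a)\ge\lambda^2\epsilon^2s^2/5 .
$$
With probability at least $3/4$ we have $\|f\|_n^2\le4s^2$, and then $\mathcal R_n^*+r_n^2\le(5+2\sigma^2)s^2$. So for a fixed $c>0$, every rule has excess risk at least $c(\mathcal R_n^*+r_n^2)$ with probability at least $1/2-o(1)$.

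*The class is spread.* With probability tending to one, every two distinct sign vectors divide the indices into four cells of size at least $n/5$. All vectors of norm one in $W_{\alpha\gamma}$ then have entries bounded by $\sqrt5$.

The rules above were allowed to depend on the class. So, for large $n$ in the subsequence, some realization has this spread property and makes every rule fail with probability at least $1/3$ at some $f$. For other $n$, take the class containing only the intercept. This contradicts (c). ∎

## F. Proof of Theorem 3

**Part (i).** By Lemma 6 we may fix a spread sequence of designs. For a pair of models put $d=d(\alpha)+d(\gamma)$. Since $p\ge n$, we have $t_3^2\le Cd\log p/n$.

For the risk version, take $\rho=0$, $m=3$ and $r^2=\sigma^2d/(2n)$. By Lemma 1, the second condition in (12) holds for all pairs with probability tending to one. By Proposition 1(ii), uniformly over pairs,
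$$
t_3^2/\omega_3(\epsilon,r)\le C(d_n\log^2p/n)^{1/2}\to0 .
$$
Lemmas 1, 3 and 4 now give risk efficiency.

For the loss version, choose $\rho_n$ with $d_n\log p/n=o(\rho_n)$ and $\rho_n=o(n^{-1/2})$. Then (12) holds for large $n$ with $m=3$ and $r=\rho=\rho_n$. Therefore $\mathcal L_n(\hat\alpha)-\mathcal L_n^*=o_p(\mathcal L_n^*+\rho_n^2)$. Every model contains the intercept, so $\mathcal L_n^*\ge\langle e,\mathbf 1\rangle_n^2$. By the central limit theorem, $\rho_n^2/\mathcal L_n^*\to_p0$.

**Part (ii).** If $I(F)<\infty$, put $k=1$. Otherwise put $k=\min\{d_n-1,\lceil n/\log^2p\rceil\}$, and pass to a subsequence on which $k\log^2p\ge c_0n$ for some $c_0>0$. In both cases $k\log p=o(n)$.

Let $S$ be a uniformly random set of $k$ columns, and put
$$
f=z+g,\qquad z=\frac{2\sigma}{\sqrt n}\sum_{j\in S}X_j .
$$
The $g_i$ are i.i.d. Laplace with scale $b=K\sqrt{k/n}$, independent of everything else. The constant $K$ is chosen below.

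The $z_i$ are i.i.d. $N(0,4\sigma^2k/n)$. Let $I_b$ be the Fisher information of $g_1+e_1$. By (F3),
$$
\mathrm{MI}(S;y\mid X)\le\mathrm{MI}(z;y)\le2\sigma^2kI_b .
$$
If $I(F)<\infty$, this is bounded by (F1). If $F$ has a jump, (10) bounds it by $2\sigma^2T_q\,k\log p/(K\sqrt{c_0})$. In either case we can fix $K$ so that it is at most $(k\log p)/10$ for large $n$.

Put $L=2K^2/\sigma^2+4$. Say that a model *succeeds* if it has at most $Lk$ columns and contains more than half of $S$. Since $Lk\le n\le\sqrt p$ for large $n$, a fixed model succeeds with probability at most
$$
2^k(Lk/p)^{k/2}\le p^{-k/5}.
$$
By (F4), any rule succeeds with probability at most $1/2+o(1)$.

It remains to compare risks. Consider the Gram matrix, for $\langle\cdot,\cdot\rangle_n$, of $\mathbf 1$, $g/\|g\|_n$ and any set of at most $(L+1)k$ columns. It converges in probability to the identity in operator norm, uniformly over these sets. For the block of columns, this follows from (F5) and a union bound. The inner products of the columns with the other two vectors are uniformly $O_p(\sqrt{\log p/n})$, and $\langle g,\mathbf 1\rangle_n=o_p(\|g\|_n)$.

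Also $\|g\|^2=2K^2k+o_p(k)$. Identify each model with its set of columns. Then, uniformly over models with at most $Lk$ columns,
$$
n\mathcal R_n(\alpha)=2K^2k+4\sigma^2\operatorname{card}(S\setminus\alpha)+\sigma^2\{\operatorname{card}(\alpha)+1\}+o_p(k).
$$
In particular, $n\mathcal R_n^*\le n\mathcal R_n(S)\le\sigma^2(L-2)k+o_p(k)$.

If such a model misses at least half of $S$, then $n\mathcal R_n(\alpha)$ exceeds $n\mathcal R_n(S)$ by at least $3\sigma^2k/2-o_p(k)$. If a model has more than $Lk$ columns, its variance term alone exceeds $n\mathcal R_n(S)$ by at least $2\sigma^2k-o_p(k)$. So, with probability tending to one, every unsuccessful model has risk ratio above $1+1/L$. This proves the claim with $c=1/L$. ∎
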